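# On the Cost–Connectivity Tradeoff for Survivable Set Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Survivable Set Connectivity problem (SSC), the input is a simple undirected $n$-node graph with edge costs, and $h$ pairs $(S_i,T_i)$ of node sets with requirements $k_i$. One seeks a cheapest subgraph with $k_i$ edge-disjoint paths between $S_i$ and $T_i$ for every $i$. Let $k=\max_i k_i$ and $k_{\min}=\min_i k_i$. Earlier algorithms either lose a logarithmic factor in connectivity or pay a factor cubic in $k$ in cost. We prove the following.

- For every $\varepsilon\in(0,1]$, a Las Vegas algorithm provides more than $(1-\varepsilon)k_i$ paths for every pair, at cost $O(\varepsilon^{-1}\log^3 n\,(\log n+\frac{\log h}{k_{\min}}))$ times the LP optimum. For constant $\varepsilon$, this reduces the $O(\log n)$ connectivity loss of Chalermsook, Grandoni and Laekhanukit to a constant arbitrarily close to 1, with no increase in the order of the cost. With no connectivity loss, the same algorithm has ratio $O(\log^3 n\,(k\log n+\log h))$.

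- Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, the exponents of $1/\varepsilon$ and $k$ are optimal when these parameters are part of the input. For no constant $\delta>0$ can one achieve $\varepsilon^{-(1-\delta)}\operatorname{polylog}(nh)$ in the relaxed problem, or $k^{1-\delta}\operatorname{polylog}(nh)$ in the exact one. This holds even when every $S_i$ is the same single node.

## 1 Introduction

An instance of Survivable Set Connectivity (SSC) consists of an undirected graph $G=(V,E)$ on $n$ nodes, costs $c:E\to\mathbb R_{\ge0}$, and $h$ pairs $(S_i,T_i)$ of disjoint node sets with integer requirements $k_i\ge1$. A subgraph is feasible if, for each $i$, it contains $k_i$ edge-disjoint paths from $S_i$ to $T_i$. We look for a feasible subgraph of minimum cost. Throughout, $G$ is simple and feasible, so $k=\max_i k_i\le n^2$. (Parallel edges can be subdivided, at the price of increasing $n$.) We write $k_{\min}=\min_i k_i$.

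When all sets are singletons, SSC is the Survivable Network Design problem, which has a 2-approximation [14]. When $S_i=\{r\}$ for all $i$, it is the Survivable Group Steiner Tree problem (SGST), and the sets $T_i$ are called groups. SGST with $k=1$ is the Group Steiner Tree problem [8, 13].

Chalermsook, Grandoni and Laekhanukit [4] introduced SSC. For uniform requirements, they provide $\Omega(k/\log n)$ paths per pair at cost $O(\log^4 n\,(1+\frac{\log h}{k}))$ times the optimum. They also proved that some polynomial dependence on $k$ is needed if all paths must be provided. Chen, Laekhanukit, Liao and Zhang [7] later provided all paths, with ratio
$$O(k^2\log k\,\log^6 n\,(k\log n+\log h)).$$
These results leave open whether a constant fraction of the paths can be provided at a poly-logarithmic cost independent of $k$.

### 1.1 Our Contributions and Techniques

Our main result, Theorem 1.3, answers this question for every constant fraction below 1. We first state the lower bounds that it matches.

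#### 1.1.1 Inapproximability Results

The reduction in [4] gives hardness $k^{\delta}$ for some small constant $\delta>0$. We raise the exponent to almost 1, even if the algorithm may lose any further poly-logarithmic factor (see Section 3).

**Theorem 1.1.** *Let $\delta\in(0,1)$ and $\kappa>0$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, SGST with $k$ part of the input has no randomized polynomial-time approximation with ratio $k^{1-\delta}\log^\kappa(nh)$.*

We start from the projection games of Minzer and Zheng [18] and build monotone read-once formulas whose size barely exceeds the gap. The gap is amplified by substituting formulas into formulas, a standard self-improvement idea for monotone satisfiability (see [2]). A padding scheme in the style of [15, 4] then turns each formula into a group.

The lower bound persists when many paths may be missing (see Section 4).

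**Theorem 1.2.** *Under the same assumption, and for the same $\delta,\kappa$, no randomized polynomial-time algorithm can do the following. Given $\varepsilon$ and an SGST instance with uniform requirement $k$, it provides at least $(1-\varepsilon)k$ paths to each group at cost at most $\varepsilon^{-(1-\delta)}\log^\kappa(nh)\cdot\mathrm{OPT}$. This holds even for inputs with $\varepsilon k\ge k^{1-\delta}$.*

#### 1.1.2 Approximation Algorithms

Let $\mathrm{LP}\le\mathrm{OPT}$ denote the value of the cut relaxation for the full requirements. We prove the following in Section 2.

**Theorem 1.3.** *There is a Las Vegas polynomial-time algorithm that, given an SSC instance and $\varepsilon\in(0,1]$, returns a subgraph with more than $(1-\varepsilon)k_i$ edge-disjoint $S_i$–$T_i$ paths for every $i$, and with cost*
$$O\!\left(\frac{\log^3 n}{\varepsilon}\Big(\log n+\frac{\log h}{k_{\min}}\Big)\right)\cdot \mathrm{LP}.$$

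For constant $\varepsilon$, this cost bound is at most that of [4, Theorem 1.4], and the connectivity is $(1-\varepsilon)k$ in place of $\Omega(k/\log n)$. At the other end of the tradeoff, we save a factor $k^2\log k\log^3 n$ over [7].

**Theorem 1.4.** *There is a Las Vegas polynomial-time algorithm for SSC that meets all requirements at cost $O(\log^3 n\,(k\log n+\log h))\cdot\mathrm{LP}$.*

We follow the outline of [4]: embed an LP solution into Räcke's trees, round on the trees, and take a union bound over sets $F$ of failing edges. From [7] we take two further ideas. One is to buy the edges of large LP value and cap their capacities. The other is to analyze auxiliary set pairs built from the components that survive $F$.

Capping can destroy most of the flow between $S_i$ and $T_i$, and this is the main obstacle. We deal with it by buying one Steiner forest, which joins every two nodes of fractional connectivity at least $\eta=\Theta(\varepsilon/\log n)$. Consider a flow of value $\varepsilon k$ that avoids $F$. We show that the nodes carrying more than $2\eta$ of it lie in only $O(k\log n)$ components of the forest minus $F$. For each way of assigning these components to the two sides of a cut, the capped capacities still carry the *entire* flow between the sides. We can therefore afford a union bound over the assignments.

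The second new ingredient is a tree rounding that ignores the set pairs and loses $O(\log^2 n)$, where the one in [4] loses $O(\log^3 n)$. It keeps the random choice of nodes and scales from [4]. It prunes subtrees whose capacity is small relative to their number of leaves, and this makes a sum over nodes and scales telescope.

### 1.2 Related Work

For $k=1$, Chekuri et al. [5] gave an $O(\log^2 n\log^2 h)$-approximation for SSC, and Belgi and Nutov [3] recently obtained $O(\log^3 h)$. SGST with $k=2$ has a poly-logarithmic approximation [10]. For SGST, the bicriteria cost bound $O(\log^2 n\,(1+\frac{\log h}{k}))$ of [4] is smaller than ours, but its connectivity loss is $O(\log n)$. We do not claim to improve these special cases. Chekuri and Jain [6] extended the method of [7] to non-uniform fault models.

For singleton sets, Hajiaghayi and Seddighin [12] achieve connectivity loss $1+\varepsilon$ with a poly-logarithmic competitive ratio online. Their work and that of Gupta, Krishnaswamy and Ravi [11] use a spanning tree to restrict the cuts under consideration. Our Steiner forest has a related purpose.

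On the negative side, combining [4] with [17] gives hardness $k^{1/5-\delta}$ for SGST, as noted in [7]. Hardness nearly linear in $h$, for large $k$, is proved in [16].

### 1.3 Preliminaries

Logarithms are to base 2. A capacity vector *supports a flow of value $D$ from $A$ to $B$* if there are simple $A$–$B$ paths with nonnegative values that sum to $D$ and respect the capacities. For a vector $x$ we write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c(e)x_e$. The set of edges with exactly one endpoint in $X$ is $\delta(X)$.

#### 1.3.1 LP-Relaxations

We use the following relaxation, which is solvable in polynomial time by minimum cut separation:
$$\min\{c(x)\;:\;x\in[0,1]^E,\ \ x(\delta(X))\ge k_i\ \text{ for all } i \text{ and all } S_i\subseteq X\subseteq V\setminus T_i\}.\tag{SSC-LP}$$
By the max-flow min-cut theorem, for every $F\subseteq E$ with $|F|\le k_i$, a feasible $x$ supports a flow of value $k_i-|F|$ from $S_i$ to $T_i$ in $G-F$.

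We also use the Steiner forest algorithm of [1, 9]. Given node pairs, it finds in polynomial time a forest connecting every pair. Its cost is at most $2c(x')$ for every $x'\ge0$ such that $x'(\delta(X))\ge1$ whenever $X$ separates a pair.

#### 1.3.2 Räcke's Trees

Let $z$ be positive capacities on a connected graph. A tree embedding $(\mathcal T,y,\mathrm{map})$ consists of a rooted tree $\mathcal T$ whose leaves are the nodes of the graph, together with the following data.

- Each tree node is mapped to a graph node, and each leaf is mapped to itself.
- Each tree edge $f$ is mapped to a path $\mathrm{map}(f)$ between the images of its ends.
- The capacity of $f$ is $y_f=z(\delta(X_f))$, where $X_f$ is the set of leaves below $f$.

Put $\mathrm{load}(e)=\sum_{f:\,e\in\mathrm{map}(f)}y_f$. By the definition of $y$, if $z$ supports a flow of some value from $A$ to $B$, then so does $y$.

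**Lemma 1.1** ([19]; for the height see [4, Lemma 1.2]). *Suppose that the graph has at most $n$ nodes and that its capacities are within a factor $n^{O(1)}$ of each other. One can sample in polynomial time a tree embedding of height at most $d=O(\log n)$ such that $\mathbb E[\mathrm{load}(e)]\le\alpha z_e$ for every edge $e$, where $1\le\alpha=O(\log n)$.*

For general $z\ge0$, we apply the lemma to each component of the support of $z$, so $\mathcal T$ is a forest. We may assume that no edge has all the leaves of its tree below it. Then every $y_f$ is at least the smallest positive entry of $z$.

#### 1.3.3 GKR Algorithm

The procedure RoundGKR of Garg, Konjevod and Ravi [8] takes a rooted tree with positive capacities. Let $p_u$ be the minimum of 1 and the capacities on the path from the root to $u$. The root is reached. Whenever a node $v$ is reached, each child $u$ is reached independently with probability $p_u/p_v$, in which case the edge $vu$ is selected. Thus $u$ is reached with probability $p_u$, and each edge is selected with probability at most its capacity. We recall the standard second-moment analysis.

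**Lemma 1.2.** *Suppose that the tree has height at most $d$, and that its capacities support a unit flow from the root to a node set $A$ avoiding an edge set $\Phi$. With probability at least $1/(d+1)$, RoundGKR selects a path from the root to $A$ that avoids $\Phi$.*

*Proof.* Let $g_a$ be the flow ending at $a\in A$. Let $g(u)\le p_u$ be the flow ending in the subtree of $u$. Put $Z=\sum_a (g_a/p_a)\mathbf 1[a\text{ is reached}]$. Then $\mathbb E Z=1$ and
$$\mathbb E Z^2=\sum_{a,a'}\frac{g_ag_{a'}}{p_{\mathrm{lca}(a,a')}}\le\sum_a g_a\sum_{u\text{ on the root path of }a}\frac{g(u)}{p_u}\le d+1.$$
Hence $\Pr[Z>0]\ge1/(d+1)$. If $g_a>0$, the root path of $a$ avoids $\Phi$. ∎

## 2 Bicriteria Approximation for SSC

### 2.1 Algorithm

Let $x$ be an optimal solution to SSC-LP. The algorithm has parameters $\varepsilon\in(0,1]$ and $\rho\ge1$. Set
$$\eta=\frac{\varepsilon}{32\alpha},\qquad \sigma=\frac1{16\alpha n^2k},\qquad \tau=\lceil 64k(\rho+33\alpha)\rceil .$$
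Call two nodes equivalent if they are equal or every cut separating them has $x$-capacity at least $\eta$. This is an equivalence relation. We refer to its equivalence classes simply as *classes*.

**Algorithm 1** (SSC).

1. Let $L=\{e:x_e>2\eta\}$.
2. Compute by [1, 9] a forest $J$ in which every class is connected. Set $H\leftarrow L\cup J$.
3. Set $z_e=\min\{x_e,2\eta\}/(\varepsilon k)$ if $x_e\ge\varepsilon/n^2$, and $z_e=0$ otherwise.
4. In each of $\tau$ independent rounds, sample $(\mathcal T,y,\mathrm{map})$ for $z$ by Lemma 1.1. Run Algorithm 2 on it, and add $\mathrm{map}(f)$ to $H$ for every edge $f$ returned.
5. Return $H$.

Every positive $z_e$ lies in $[\sigma,\frac1{16\alpha k}]$. So Lemma 1.1 applies, and every $y_f$ lies in $[\sigma,n^2]$.

For a node $u$ of $\mathcal T$, let $n_u$ be the number of leaves in its subtree. Let $y_u$ be the capacity of its parent edge, with $y_u=\sigma$ if $u$ is a root. A *trial* is a pair $(v,\theta)$, where $v$ is a node and $\theta$ is a power of 2 with $y_v<\theta\le1$. Its tree $\mathcal T_{v,\theta}$ is obtained from the subtree rooted at $v$ by pruning every proper descendant $u$ with
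$$\frac{y_u}{n_u}<\frac{\theta}{8n_v},$$
together with the subtree of $u$.

**Algorithm 2** (tree rounding).

1. Activate each trial $(v,\theta)$ independently with probability $\theta$.
2. For each active trial, run RoundGKR independently $2(d+1)$ times on $\mathcal T_{v,\theta}$ with capacities $8y/\theta$.
3. Return the set $R$ of all selected edges.

### 2.2 Analysis

We bound the cost first.

**Lemma 2.1.** *Algorithm 2 returns each edge $f$ with probability $O(\log^2 n)\,y_f$.*

*Proof.* Let $f$ be the parent edge of $u$. A trial whose tree contains $f$ selects it with probability at most
$$\theta\cdot2(d+1)\cdot 8y_f/\theta=16(d+1)y_f.$$
It suffices to show that there are $O(\log n)$ such trials.

Let $v_0,\dots,v_j=u$ be the path from the root to $u$, and put $\mu_i=\min_{i\le i'\le j}y_{v_{i'}}/n_{v_{i'}}$. Then $\sigma/n\le\mu_0\le\dots\le\mu_j\le n^2$. If the tree of the trial $(v_i,\theta)$ contains $f$, then $i<j$ and
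$$\mu_i\le \frac{y_{v_i}}{n_{v_i}}<\frac{\theta}{n_{v_i}}\le8\mu_{i+1}.$$
The last inequality holds because none of $v_{i+1},\dots,v_j$ is pruned. For fixed $i$, at most $4+\log(\mu_{i+1}/\mu_i)$ powers of 2 satisfy these inequalities. The sum over $i$ telescopes to at most $4d+\log(n^3/\sigma)=O(\log n)$. ∎

**Lemma 2.2.** $\mathbb E[c(H)]=O(\varepsilon^{-1}(\rho+\log n)\log^3 n)\,c(x)$.

*Proof.* We have $c(L)\le c(x)/(2\eta)$. The vector $x/\eta$ has value at least 1 on every cut that splits a class, so $c(J)\le2c(x)/\eta$.

By Lemmas 2.1 and 1.1, one round adds an edge $e$ with probability at most
$$O(\log^2 n)\,\mathbb E[\mathrm{load}(e)]=O(\log^3 n)\,\frac{x_e}{\varepsilon k}.$$
There are $\tau=O(k(\rho+\log n))$ rounds. ∎

We turn to connectivity, starting with a single run of Algorithm 2.

**Lemma 2.3.** *Let $4n\sigma\le\varphi\le1$. Suppose that $y$ supports a flow of value $\varphi$ between disjoint sets $A,B$ of leaves of $\mathcal T$. Let $\Phi$ be a set of edges with $y(\Phi)\le\varphi/4$. Then $R\setminus\Phi$ contains an $A$–$B$ path with probability at least $\varphi/16$.*

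*Proof.* Discard the flow paths that meet $\Phi$, losing at most $\varphi/4$. Give each remaining path to its highest node. Now process the nodes bottom-up. Let $a_v$ be the total value of the paths held by $v$ when it is processed.

- If $a_v>y_v$, then $v$ keeps its paths and is called a *hub*.
- If $a_v\le y_v$, and $v$ is a root or its parent edge is in $\Phi$, its paths are discarded.
- Otherwise $v$ passes its paths to its parent.

The second rule loses at most $n\sigma+y(\Phi)\le\varphi/2$. Therefore $\sum_{\text{hubs }v}a_v\ge\varphi/4$.

Fix a hub $v$, and let $\theta$ be the power of 2 with $a_v\le\theta<2a_v$. Since $y_v<a_v\le1$, the pair $(v,\theta)$ is a trial. For each path kept by $v$, the tree paths from $v$ to its two endpoints avoid $\Phi$.

Let $u$ be a proper descendant of $v$. We claim that the paths kept by $v$ that have an endpoint in the subtree of $u$ have total value at most $2y_u$. Indeed, those with exactly one endpoint there use the parent edge of $u$, so their value is at most $y_u$. Those with both endpoints there were passed upward by $u$, so their value is also at most $y_u$.

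The topmost nodes pruned in forming $\mathcal T_{v,\theta}$ have disjoint subtrees. Their values $y_u$ therefore sum to at most $\theta/8$. By the claim, the paths kept by $v$ with both endpoints in $\mathcal T_{v,\theta}$ have value at least $a_v-\theta/4\ge\theta/4$.

For each of these paths, send its value from $v$ to its endpoint in $A$. By the claim again, this flow respects the capacities $2y$. Hence $8y/\theta$ supports a unit flow from $v$ to $A$ in $\mathcal T_{v,\theta}$ that avoids $\Phi$. The same holds for $B$.

By Lemma 1.2, if the trial is active, it connects $v$ to both $A$ and $B$, avoiding $\Phi$, with probability at least $1-2e^{-2}>1/2$. So the trial succeeds with probability at least $\theta/2\ge a_v/2$. Trials of different hubs are independent. At least one succeeds with probability at least $1-e^{-\varphi/8}\ge\varphi/16$. ∎

The next two lemmas explain the role of $J$. Fix disjoint node sets $S,T$, an edge set $F$, and a flow of value $D$ from $S$ to $T$ in $G-F$ supported by $x$. Let $f_P$ be the value of the flow path $P$. Call a node *busy* if the flow paths containing it have total value greater than $2\eta$. Let $U$ be the set of busy nodes.

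**Lemma 2.4.** *The set $U$ meets at most $D/\eta$ classes.*

*Proof.* Suppose that $U$ meets $m$ classes, and pick one busy representative from each. Start with $M=\emptyset$. While two representatives are connected in $G-M$, add to $M$ a cut of $x$-capacity less than $\eta$ that separates them. Each step increases the number of components containing a representative. So at the end $x(M)\le m\eta$, and the representatives are pairwise disconnected in $G-M$.

A simple path $P$ containing $r_P$ representatives uses at least $r_P-1$ edges of $M$. Consequently
$$2\eta m\le\sum_P f_Pr_P\le\sum_Pf_P\,(1+|E(P)\cap M|)\le D+x(M)\le D+m\eta.$$
This gives $m\le D/\eta$. ∎

Call $X\subseteq V$ a *separator* if $S\subseteq X\subseteq V\setminus T$ and $\delta(X)$ contains no edge of $(L\cup J)\setminus F$. The *trace* of $X$ is the pair
$$(A,B)=\big(S\cup(U\cap X),\ T\cup(U\setminus X)\big).$$

**Lemma 2.5.** *Separators have at most $2^{D/\eta+|F|}$ distinct traces. For every trace $(A,B)$, the capacities $\min\{x_e,2\eta\}$ support a flow of value $D$ from $A$ to $B$.*

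*Proof.* Each class lies in one component of $(V,J)$. By Lemma 2.4, $U$ meets at most $D/\eta$ of these components. Deleting $F$ splits them into at most $D/\eta+|F|$ pieces. A separator contains each piece entirely or not at all. This proves the first statement.

Let $(A,B)$ be the trace of a separator $X$. Every flow path starts in $A$ and ends in $B$. Replace it by a minimal subpath from $A$ to $B$, keeping its value. The new flow has value $D$ and respects $x$. No new path has a busy internal node, because $U\subseteq A\cup B$.

Consider an edge $e$ used by the new flow. If an endpoint of $e$ is not busy, then $e$ carries at most $2\eta$. If both endpoints are busy, then $e$ is an entire subpath. It thus joins $A$ to $B$ and belongs to $\delta(X)$. Since $e\notin F$ and $X$ is a separator, we get $e\notin L$. Hence $x_e\le2\eta$. ∎

We can now bound the probability that a given failure set disconnects a given pair.

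**Lemma 2.6.** *Let $1\le\lambda\le k$ and $|F|\le\lambda$. Suppose that $x$ supports a flow of value $\varepsilon\lambda$ in $G-F$ between disjoint sets $S$ and $T$. Then $H-F$ has no $S$–$T$ path with probability at most $e^{-\rho\lambda}$.*

*Proof.* Apply Lemma 2.5 with $D=\varepsilon\lambda$. There are at most $2^{32\alpha\lambda+\lambda}\le e^{33\alpha\lambda}$ traces, and they do not depend on the random choices of the algorithm. Fix a trace $(A,B)$.

The edges with $x_e<\varepsilon/n^2$ have total capacity at most $\varepsilon/2\le D/2$. So $z$ supports a flow of value
$$\varphi=\frac{D/2}{\varepsilon k}=\frac{\lambda}{2k}$$
from $A$ to $B$. The same is true of $y$ in every round. Note that $4n\sigma\le\varphi\le1$.

In a given round, let $\Phi$ be the set of tree edges whose images meet $F$. Then
$$\mathbb E[y(\Phi)]\le\sum_{e\in F}\mathbb E[\mathrm{load}(e)]\le\frac{\alpha\lambda}{16\alpha k}=\frac{\varphi}{8}.$$
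By Markov's inequality, $y(\Phi)\le\varphi/4$ with probability at least $1/2$. A tree path that avoids $\Phi$ maps to a walk that avoids $F$. By Lemma 2.3, the round therefore connects $A$ to $B$ in $H-F$ with probability at least $\varphi/32=\lambda/(64k)$. All $\tau$ rounds fail with probability at most $e^{-(\rho+33\alpha)\lambda}$.

By a union bound, with probability at least $1-e^{-\rho\lambda}$ the two sides of every trace are connected in $H-F$. Suppose that this happens but $H-F$ has no $S$–$T$ path. Then the set $X$ of nodes reachable from $S$ in $H-F$ is a separator. Its trace satisfies $A\subseteq X$ and $B\cap X=\emptyset$, a contradiction. ∎

*Proof of Theorem 1.3.* Set $\rho=2\ln n+\ln(8h)/k_{\min}$. Consider a pair $i$ and a set $F$ with $|F|\le(1-\varepsilon)k_i$. Then $x$ supports a flow of value $\varepsilon k_i$ from $S_i$ to $T_i$ in $G-F$. So Lemma 2.6 applies with $\lambda=k_i$.

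There are at most $(|E|+1)^{k_i}\le n^{2k_i}$ such sets $F$. One of them disconnects pair $i$ in $H$ with probability at most $n^{2k_i}e^{-\rho k_i}\le1/(8h)$. By Menger's theorem, with probability at least $7/8$ every pair $i$ has more than $(1-\varepsilon)k_i$ edge-disjoint paths.

With probability at least $3/4$, the cost is at most four times the bound of Lemma 2.2. Both conditions can be checked in polynomial time, and we repeat the algorithm until they hold. ∎

*Proof of Theorem 1.4.* Set $\varepsilon=1/k$ and $\rho=2\ln n+\ln(8h)/k$. If $|F|\le k_i-1$, then $x$ supports a unit flow from $S_i$ to $T_i$ in $G-F$. So Lemma 2.6 applies with $\lambda=k$. There are at most $hn^{2k}$ choices of $(i,F)$, and the proof ends as before. The cost is $O(k\rho\log^3 n)\,c(x)$. ∎

## 3 Approximation Hardness of SGST

A *projection game* is a bipartite graph with sides $\mathcal U,\mathcal V$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for every edge $e$. A labeling satisfies the edge $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

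**Theorem 3.1** ([18, Theorem 1.3]). *For every $\gamma>0$ there are arbitrarily large constants $q$ for which the following is NP-hard. Given a projection game with alphabets of size at most $q$, distinguish value at least $1/2$ (YES) from value at most $q^{\gamma-1}$ (NO).*

Fix $\delta$ and $\kappa$, and let $\gamma=\delta/8$. Define the constants
$$p=\lceil2/\gamma\rceil,\quad m=4^p,\quad \nu=q^{-\gamma},\quad g=q^{1-6\gamma}/p,\quad \Delta=mqp.$$
Take $q$ large enough that
$$2^p/q\le\nu^2,\qquad 3m\nu\le1,\qquad g\ge\Delta^{1-7\gamma}.\tag{1}$$
Let $n_0$ be the size of the game.

### 3.1 Monotone Formulas

Let $\omega(v)$ be the fraction of edges incident to $v\in\mathcal V$, and let $Z=\mathcal V\times\Sigma_2$. Let $M$ be an integer to be fixed later. The variables of level $\ell$ are the elements of $Z^\ell\times[M]$, with weights
$$\mathrm{wt}\big((v_1,b_1),\dots,(v_\ell,b_\ell),i\big)=\omega(v_1)\cdots\omega(v_\ell)/M.$$
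We identify a truth assignment with its set of true variables.

We define a distribution $\mathcal F_\ell$ of monotone formulas over these variables. A sample of $\mathcal F_0$ is a uniformly random variable of level 0. For $\ell\ge1$, a sample of $\mathcal F_\ell$ is the OR of $m$ independent *stars*, each generated as follows.

Let $u$ be the endpoint in $\mathcal U$ of a uniformly random edge. Choose $p$ independent uniformly random edges $e_j=uv_j$ at $u$. The star is
$$\bigvee_{a\in\Sigma_1}\ \bigwedge_{j=1}^p\ (v_j,\pi_{e_j}(a))\circ\psi_{a,j}.$$
Here the $\psi_{a,j}$ are independent samples of $\mathcal F_{\ell-1}$, and $z\circ\psi$ is obtained by prefixing $z\in Z$ to every variable of $\psi$.

A sample of $\mathcal F_\ell$ has at most $\Delta^\ell$ leaves. The last coordinates of its leaves are independent and uniform in $[M]$.

**Lemma 3.1.** *In the YES case, some set of weight 1 satisfies a sample of $\mathcal F_\ell$ with probability at least $1/2$. In the NO case, every set of weight at most $\nu g^\ell$ satisfies it with probability at most $\nu$.*

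*Proof.* We use induction on $\ell$. Both statements are immediate for $\ell=0$.

In the YES case, fix a labeling of value at least $1/2$. Let $C\subseteq Z$ consist of the nodes of $\mathcal V$ paired with their labels. The set $C^\ell\times[M]$ has weight 1. Let $s_u$ be the fraction of satisfied edges at $u$, so that $\mathbb E s_u\ge1/2$. By induction and convexity, the AND indexed by the label of $u$ is true with probability at least $\mathbb E[(s_u/2)^p]\ge4^{-p}=1/m$. So one of the $m$ stars is true with probability at least $1-1/e$.

In the NO case, let $\mathrm{wt}(Y)\le\nu g^\ell$. For $z\in Z$, let $Y_z=\{y:(z,y)\in Y\}$. Define the lists
$$\Lambda(v)=\{b\in\Sigma_2:\mathrm{wt}(Y_{(v,b)})>\nu g^{\ell-1}\}.$$
Then $\sum_v\omega(v)|\Lambda(v)|\le g$. Call $v$ *long* if $|\Lambda(v)|>K$, where $K=gp/\nu^2$. Each $v_j$ in a star has distribution $\omega$. So some $v_j$ is long with probability at most $pg/K=\nu^2$.

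For $u\in\mathcal U$, put
$$\xi_u=\max_{a\in\Sigma_1}\ \Pr_{e=uv}\big[v\text{ is not long and }\pi_e(a)\in\Lambda(v)\big].$$
Label each $u$ by a maximizer. Label each $v$ by a random element of its list, or arbitrarily if the list is empty. In expectation this satisfies at least a fraction $\mathbb E\xi_u/K$ of the edges. Hence $\mathbb E\xi_u\le Kq^{\gamma-1}=\nu^3$, and $\Pr[\xi_u>\nu]\le\nu^2$.

Now fix $u$ with $\xi_u\le\nu$, and fix $a\in\Sigma_1$. Consider the event that $v_j$ is not long and the $j$-th conjunct for $a$ is true. By induction, its probability is at most $\xi_u+\nu\le2\nu$. These events are independent over $j$. Summing over $a$, the probability that the star is true and no $v_j$ is long is at most
$$q(2\nu)^p\le2^p/q\le\nu^2.$$
Altogether, a star is true with probability at most $3\nu^2$. By (1), the OR of $m$ stars is true with probability at most $\nu$. ∎

From now on, let $\ell$ be the least integer with
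$$\Delta^{\gamma\ell}\ge\log^{6+2\kappa}n_0.\tag{2}$$
Thus $\ell=O(\log\log n_0)$. A formula is *read-once* if no variable occurs in it twice.

**Lemma 3.2.** *In randomized time $n_0^{O(\log\log n_0)}$, one can construct a list of monotone read-once formulas $\psi_1,\dots,\psi_h$ over weighted variables, each with $O(\Delta^\ell\log^3 n_0)$ leaves. With probability at least $9/10$, the list is nonempty and the following holds.*

- *In the YES case, some set of weight 1 satisfies all the formulas.*
- *In the NO case, every set of weight at most $\nu g^\ell$ falsifies at least half of them.*

*Proof.* We use AND–OR amplification, as in [20]. For an integer $\mu\ge2$, let $\psi$ be the OR of $2^{2\mu-3}$ ANDs, each of $\mu$ samples of $\mathcal F_\ell$. All samples are independent. The formula $\psi$ has at most $s=\mu4^\mu\Delta^\ell$ leaves.

Take $M=4s^2$. Then $\psi$ fails to be read-once with probability at most $\binom s2/M\le1/8$. Let $N=M|Z|^\ell$ be the number of variables. Draw $h_0=8(N+3)$ independent copies of $\psi$, and keep those that are read-once.

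Choose the least $\mu\ge2$ with $h_0\exp(-2^{\mu-3})\le1/20$. Since $\ln h_0=O(\mu+\ell\log n_0)$, we have $2^\mu=O(\ell\log n_0)$. This gives the claimed size and running time.

In the YES case, the set from Lemma 3.1 falsifies $\psi$ with probability at most $(1-2^{-\mu})^{2^{2\mu-3}}\le\exp(-2^{\mu-3})$. So it satisfies all copies with probability at least $19/20$. The list is empty with probability at most $8^{-h_0}<1/20$.

In the NO case, fix a set of weight at most $\nu g^\ell$. Since $\nu\le1/4$, it satisfies $\psi$ with probability at most $2^{2\mu-3}4^{-\mu}=1/8$. So each copy is both kept and falsified with probability at least $3/4$. By Hoeffding's inequality, fewer than $h_0/2$ copies have this property with probability at most $e^{-h_0/8}=e^{-N-3}$. A union bound over the at most $2^N$ sets finishes the proof. ∎

### 3.2 Base Instance

We build a graph $\Gamma$. For each variable $y$, create a *variable edge* $y^-y^+$ of cost $\mathrm{wt}(y)$. All other edges are called *free* and have cost 0. At each of $y^-$ and $y^+$, root a separate complete binary tree of depth $\lceil\log(2h)\rceil$, and number its leaves.

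For each formula $\psi_i$, take its series-parallel network on new nodes, with terminals $s_i$ and $t_i$. In this network an AND is a series composition, an OR is a parallel composition, and each variable is one link. Replace the link of each variable $y$ by two free edges. They join the two ends of the link to the $i$-th leaves of the trees at $y^-$ and $y^+$, respectively.

Let $W_i$ consist of the nodes of the network of $\psi_i$ and, for each variable $y$ of $\psi_i$, the nodes on the paths from $y^-$ and $y^+$ to their $i$-th leaves. Because $\psi_i$ is read-once, $\Gamma[W_i]$ is a subdivision of the network. The following properties are immediate.

- **(P1)** A set $Y$ satisfies $\psi_i$ if and only if $\Gamma[W_i]$ has an $s_i$–$t_i$ path whose variable edges all belong to $Y$.
- **(P2)** The edges of $\delta_\Gamma(W_i)$ are free edges of the binary trees. There are at most $|W_i|$ of them, and their endpoints outside $W_i$ are distinct.

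Set $k=2\max_i|W_i|$. Since $\log(2h)=O(\log^2 n_0)$, we have $k=O(\Delta^\ell\log^5 n_0)$.

### 3.3 Padding Scheme

We obtain $G$ from $\Gamma$ as follows. All new edges are free.

- Subdivide each free edge $e$ of $\Gamma$ by a node $w_e$, and attach a leaf $w'_e$ to $w_e$.
- Add a root $r$. For each node $v$ of $\Gamma$, add a path $r,o_v,v$, and attach a leaf $o'_v$ to $o_v$.
- Attach a leaf $t'_i$ to each $t_i$, and attach $k$ *spare* leaves to $r$.

The group $T_i$ consists of
$$\{t'_i\}\ \cup\ \{o'_v:v\in W_i\setminus\{s_i\}\}\ \cup\ \{w'_e:e\in\delta_\Gamma(W_i)\}$$
and enough spare leaves to make $|T_i|=k$. Every group has requirement $k$.

**Lemma 3.3.** *Let $H$ consist of all free edges and the variable edges of a set $Y$. Then $H$ has at most $k$ edge-disjoint $r$–$T_i$ paths. It has $k$ of them if and only if $Y$ satisfies $\psi_i$.*

*Proof.* The upper bound holds because $T_i$ consists of $k$ leaves.

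Suppose that $Y$ satisfies $\psi_i$. We reach the members of $T_i$ as follows.

- Each spare leaf is reached directly from $r$.
- Each $o'_v$ is reached by $r,o_v,o'_v$.
- Each $w'_e$ is reached by $r,o_u,u,w_e,w'_e$, where $u$ is the endpoint of $e$ outside $W_i$.
- The leaf $t'_i$ is reached by $r,o_{s_i},s_i$, followed by the subdivided path from (P1) and the edge $t_it'_i$.

By (P2), these $k$ paths are edge-disjoint.

Suppose now that $Y$ falsifies $\psi_i$. Let $Q$ be the set of nodes reachable from $t_i$ in $\Gamma[W_i]$ along free edges and variable edges of $Y$. By (P1), $s_i\notin Q$. Define
$$X=T_i\cup Q\cup\{o_v:v\in Q\}\cup\{w_e,w'_e: e\text{ is a free edge of }\Gamma\text{ with an endpoint in }Q\}.$$
This set contains $T_i$ but not $r$. By (P2) and the definition of $Q$, no variable edge of $H$ leaves $X$. The edges of $H$ that leave $X$ are therefore of three kinds, and we charge each to a member of $T_i$.

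1. An edge $ro_v$ with $v\in Q$ is charged to $o'_v$.
2. An edge $w_eu$, where $e$ joins $Q$ to a node $u\notin Q$, is charged to $w'_e$. Here $u\notin W_i$ by the definition of $Q$, so $w'_e\in T_i$.
3. The edge incident to a leaf of $T_i$ whose neighbor is outside $X$ is charged to that leaf.

A leaf charged in case 1 or 2 has its neighbor in $X$. Hence no leaf is charged twice. The leaf $t'_i$ is never charged. So at most $k-1$ edges of $H$ leave $X$. ∎

*Proof of Theorem 1.1.* The instance has size $n_0^{O(\log\log n_0)}$, so $\log(nh)=O(\log^2 n_0)$. By Lemmas 3.2 and 3.3, with probability at least $9/10$ we have $\mathrm{OPT}\le1$ in the YES case and $\mathrm{OPT}>\nu g^\ell$ in the NO case. By (1) and (2),
$$k^{1-\delta}\log^\kappa(nh)=O\big(\Delta^{(1-8\gamma)\ell}\log^{5+2\kappa}n_0\big)=O\!\left(\frac{\nu g^\ell}{\log n_0}\right).\tag{3}$$
For large $n_0$, an algorithm with this ratio distinguishes the two cases. Theorem 3.1 then gives $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. ∎

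## 4 Bicriteria Hardness for Survivable Group Steiner Tree

As in [4, Section 4], we join copies of a hard instance at the root. The additional fact we need is that a cheap solution fails for half of the groups.

*Proof of Theorem 1.2.* Let $k_0$ be the requirement of the instance in Section 3. Take $P=(8k_0)^{\lceil1/\delta\rceil}$ copies of it and identify their roots. The new $i$-th group is the union of the copies of $T_i$. Set $k=Pk_0$ and $\varepsilon=1/(8k_0)$. Then $\varepsilon k=P/8\ge k^{1-\delta}$, and the size is still $n_0^{O(\log\log n_0)}$.

In any subgraph, the connectivity from the root to a group is the sum of its connectivities in the copies. Assume that the conclusion of Lemma 3.2 holds. In the YES case, $\mathrm{OPT}\le P$.

In the NO case, consider a subgraph of cost at most $P\nu g^\ell/2$. It spends at most $\nu g^\ell$ in at least $P/2$ copies. By Lemmas 3.2 and 3.3, each such copy gives at most $k_0-1$ paths to at least half of the groups. By averaging, some group is short of a path in at least $P/4$ copies. No copy gives it more than $k_0$ paths. Its connectivity is therefore at most $k-P/4<(1-\varepsilon)k$.

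The calculation in (3) shows that $\varepsilon^{-(1-\delta)}\log^\kappa(nh)<\nu g^\ell/2$ for large $n_0$. So the algorithm described in the theorem would distinguish the two cases. ∎

## 5 Discussions and Open Problems

For polynomially many set pairs, giving up an $\varepsilon$ fraction of the connectivity allows a cost ratio of $O(\varepsilon^{-1}\log^4 n)$, whatever the requirements are. Under the stated complexity assumption, the exponent of $1/\varepsilon$ cannot be reduced at the price of further logarithmic factors.

Our lower bounds use instances in which $k$ and $1/\varepsilon$ grow with $n$. They say nothing new when $k$ or $\varepsilon$ is constant, and they do not determine the best power of $\log n$. In particular, we do not know whether the cost $O(\log^2 n\,(1+\frac{\log h}{k}))$ obtained for SGST in [4] is possible with constant connectivity loss. It would also be interesting to obtain Theorem 1.3 deterministically.

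## References

[1] A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 1995.

[2] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symb. Log.*, 2001.

[3] A. Belgi, Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[4] P. Chalermsook, F. Grandoni, B. Laekhanukit. On survivable set connectivity. *SODA*, 2015.

[5] C. Chekuri, G. Even, A. Gupta, D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. *ACM Trans. Algorithms*, 2011.

[6] C. Chekuri, R. Jain. Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547.

[7] Q. Chen, B. Laekhanukit, C. Liao, Y. Zhang. Survivable network design revisited: group-connectivity. *FOCS*, 2022. arXiv:2204.13648.

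[8] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.

[9] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

[10] A. Gupta, R. Krishnaswamy, R. Ravi. Tree embeddings for two-edge-connected network design. *SODA*, 2010.

[11] A. Gupta, R. Krishnaswamy, R. Ravi. Online and stochastic survivable network design. *SIAM J. Comput.*, 2012.

[12] M. Hajiaghayi, S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521.

[13] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[14] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.

[15] G. Kortsarz, R. Krauthgamer, J. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 2004.

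[16] C. Liao, Q. Chen, B. Laekhanukit, Y. Zhang. Almost tight approximation hardness for single-source directed $k$-edge-connectivity. arXiv:2202.13088.

[17] P. Manurangsi. A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems. *Inf. Process. Lett.*, 2019.

[18] D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. *STOC*, 2024. arXiv:2404.07441.

[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[20] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
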